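# An Adaptation Theorem and its application to 2-Means Trees and PCA Trees on Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We prove an "Adaptation Theorem" for trees that partition data by repeated clustering. It implies that if the data have intrinsic dimension d, in the sense of Assouad, then in any ambient dimension**

**(i) the 2-means tree with n leaves has mean squared error at most $n^{-1/d+o(1)}$, and**

**(ii) the tree that reduces each cell by PCA and then clusters the codes has error at most $n^{-2/(3d)+o(1)}$.**

**We show by explicit construction that both exponents are exact in the worst case. Unrestricted quantizers attain $n^{-2/d}$, so these trees behave as if the dimension were 2d and 3d. The usual PCA tree, which cuts at the mean or the median, is exponentially worse: on data of doubling dimension d its error can remain above a constant times $n^{-48/2^d}$. This answers, for the Assouad and doubling dimensions, the question of whether PCA trees and 2-means trees adapt to intrinsic dimension. Verma, Kpotufe and Dasgupta had answered it under a spectral hypothesis on the cells.**

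## I. INTRODUCTION

Trees that partition space are used throughout learning and signal processing: for search [1], [2], for vector quantization [3] and for hierarchical clustering [4], [5] & [6]. The consistency of greedily grown quantizers has long been known [7]. Dasgupta and Freund [8] showed that a random projection tree halves the radius of a cell in O(d log d) levels when the data have doubling dimension d, however large the ambient dimension. Their analysis has been refined [9], carried over to randomly rotated k-d trees [10] and applied to regression [11].

These results rely on random directions, whereas many trees in practical use choose their cuts by principal component analysis (PCA) or by 2-means. Verma, Kpotufe and Dasgupta [12] asked which partition trees adapt to intrinsic dimension. They proved that PCA trees and 2-means trees adapt to the *local covariance dimension*, which requires a few eigenvalues to carry most of the variance of a cell. A small doubling dimension gives no such guarantee: a regular simplex with $2^d$ vertices has doubling dimension d and $2^d-1$ equal eigenvalues. A modified PCA tree has also been analyzed for noisy data near a subspace [13]. To our knowledge, the rates of these trees under the dimension hypothesis of [8] have remained unknown.

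Our main contribution is to find the exact exponents for the trees that cluster, and to show that the mean and median trees fail. We measure a tree by its number of leaves, since clustering need not produce balanced trees.

Some definitions are needed before the theorem is stated. The data are a finite set $X\subset\mathbb R^D$ of diameter at most 1, with positive weights $\mu(x)$ summing to 1. We call X a **(K,d)-set** if, for all $0<t\le R$, every subset of diameter at most R can be partitioned into at most $K(R/t)^d$ sets of diameter at most t. This is the condition that defines the Assouad dimension. X has **doubling dimension** at most d if every subset can be partitioned into at most $2^d$ sets of at most half its diameter; it is then a $(2^d,d)$-set.

For $A\subseteq X$, let m(A) be its mass and c(A) its centroid, and put
$$W(A)=\sum_{x\in A}\mu(x)|x-c(A)|^2,\qquad \sigma(A)=\sqrt{W(A)/m(A)} .$$
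The nodes of a tree are called *cells*. The *error* of a tree is the sum of W over its leaves. We study the following rules for splitting a cell A into $A_1$ and $A_2$.

- **The 2-means rule** minimizes $W(A_1)+W(A_2)$.
- **The code rule** projects A onto its top k principal directions, which is the action of an optimal linear autoencoder of width k [14]. It then takes an optimal 2-means split of these projections, the *codes*. The width $k\ge1$ may vary from cell to cell. Width D gives the 2-means rule.
- **The mean rule** and **the median rule** cut the top principal coordinate at its mean or at its median.

The idea behind the proof is that an optimal clustering leaves little mass near its boundary, so it seldom separates nearby points. For single points this follows from Hartigan's criterion [15], [16]; we need a version for sets. Charging a tree for separating nearby points is familiar from padded decompositions [17] and explainable clustering [18]. Counting the cells above a threshold is a classical method in adaptive approximation [19].

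Section II proves the Adaptation Theorem. Section III turns it into error bounds for the greedy algorithm. Section IV gives the examples which show that the exponents are exact and that the mean and median rules fail. Section V discusses the results and their limits.

## II. ADAPTATION THEOREM

Consider the full tree, obtained by splitting until every leaf is a single point, with ties broken arbitrarily. Fix $0<\gamma\le1/2$, put $L=\log_2(2/\gamma)$, and call a cell *large* if $W(A)\ge\gamma$. The letter C denotes constants that depend only on K and d. In particular they do not depend on D, on $|X|$ or on the weights.

**Statement of the Theorem:**

If X is a (K,d)-set, then

(i) under the code rule, with any widths, the number of large cells is at most $CL^7\gamma^{-3d/(3d+2)}$, and

(ii) under the 2-means rule, the number of large cells is at most $\exp(C\sqrt{L\log L})\,\gamma^{-d/(d+1)}$.

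**Proof:**

If A, of mass m, is divided into parts with masses $m_1,m_2$ and centroids $c_1,c_2$, the *gain* of the division is
$$W(A)-W(A_1)-W(A_2)=\frac{m_1m_2}{m}|c_1-c_2|^2=\frac{m_1m}{m_2}|c_1-c(A)|^2. \tag{1}$$
Hence W is superadditive, and every ancestor of a large cell is large. A large cell has $m(A)\ge\gamma$ and $\sigma(A)\ge\sqrt\gamma$.

Let g(A) denote the gain of the chosen split, computed on the codes. A projection does not increase $|c_1-c_2|$, so g(A) is at most the true gain.

We first show that every split makes progress.

**Lemma 1.** *Every large cell satisfies $g(A)\ge W(A)/(CL^2)$. Every point lies in at most $CL^3$ large cells.*

*Proof.* Write $W=W(A)$ and $c=c(A)$, and let G be the largest true gain of any division of A. The points with $|x-c|^2<W/2$ contribute at most W/2 to W. The others lie in $O(\log(2/W))$ annuli $R\le|x-c|<2R$.

Partition the points of each annulus into at most $K8^d$ sets S of diameter at most R/2. Each has $|c(S)-c|\ge R/2$, so (1) gives
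$$\sum_{x\in S}\mu(x)|x-c|^2\le4R^2m(S)\le16G .$$
Summing over these sets,
$$G\ge W/(C\log(2/W))\ge W/(CL). \tag{2}$$

The sum of squares of A along the line joining the two optimal centroids is at least G. Hence the sum of squares along the top principal direction is at least $W/(CL)\ge\gamma/(CL)$. A subset of a line is a (2,1)-set, so we may apply the first inequality of (2) to the top principal coordinate. This yields a division with gain at least $W/(CL^2)$ in that coordinate, and therefore in the code.

Consequently each child of a large cell A has sum of squares at most $(1-1/(CL^2))W(A)$. Since $W(X)\le1$, a chain of large cells has length at most $CL^3$. ∎

Next we bound the mass near the boundary of a split. Let $\hat c(S)$ denote the centroid of the codes of S.

**Lemma 2.** *Let S be a nonempty subset of one child of A, each point of which is within distance t of the other child. Then*
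$$m(S)\left(|\hat c(S)-\hat c(A)|^2+\frac{g(A)}{m(A)}\right)\le t\sqrt{g(A)\,m(A)}. \tag{3}$$

*Proof.* We work with the codes throughout. Say $S\subseteq A_1$, and put $w=m(S)$, $y=\hat c(S)$, $a_i=|y-c_i|^2$ and $\delta=|c_1-c_2|$.

If $S\ne A_1$, then by (1) moving S to $A_2$ changes the 2-means cost by
$$\frac{wm_2}{m_2+w}a_2-\frac{wm_1}{m_1-w}a_1 .$$
The split is optimal, so this is nonnegative. Rearranging,
$$w(m_1a_1+m_2a_2)\le m_1m_2(a_2-a_1). \tag{4}$$
If $S=A_1$, then (4) holds with equality.

Inequality (4) holds for every subset of either child, with the indices exchanged for $A_2$. Applied to single points, it shows that the affine function $x\mapsto|x-c_2|^2-|x-c_1|^2$ is nonpositive on $A_2$. Its gradient has length $2\delta$, so it is at most $2\delta t$ on S. Hence $a_2-a_1\le2\delta t$.

The left side of (4) equals $w(m|y-\hat c(A)|^2+g)$. The right side is at most
$$2t\delta m_1m_2=2t\sqrt{g\,m\,m_1m_2}\le tm\sqrt{gm}.$$
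Dividing by m gives (3). ∎

Suppose that the data have been partitioned into *pieces*. We say that a point is *torn at A* if the split of A sends it and some other point of its piece to different children. Apply Lemma 2 to both children, drop the first term in (3), and use Lemma 1. For a large cell A, and among pieces of diameter at most t, we obtain
$$\text{mass torn at }A\ \le\ CL\,t\,m(A)/\sigma(A). \tag{5}$$

We will use the following counting principle. If a cell contains a point that was not torn on the way down to it, then it contains the whole piece of that point. So in a family of disjoint cells, *the number of cells that do not consist entirely of torn points is at most the number of pieces*.

The minimal large cells are disjoint, and every large cell contains one. By Lemma 1, it therefore suffices to bound the size of a family of disjoint large cells and multiply by $CL^3$.

**Part (i).** Put $s=\gamma^{1/(3d+2)}$. The maximal cells with $\sigma\le s$ are disjoint, and their sums of squares add up to at most $s^2$. So they contain at most $s^2/\gamma$ members of the family.

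All ancestors of the remaining members are large and have $\sigma>s$. Partition X into at most $Ks^{-3d}$ pieces of diameter at most $s^3$. By (5) and Lemma 1, the total mass torn at these ancestors is at most $CL^4s^2$. Each member has mass at least $\gamma$. The family therefore has at most
$$Ks^{-3d}+CL^4s^2/\gamma\le CL^4\gamma^{-3d/(3d+2)}$$
members, which proves (i).

**Part (ii).** Under the 2-means rule the codes are the points themselves. The first term of (3), which we dropped above, now protects points far from the centroid. We exploit it by letting the pieces grow with distance. Put $p=d/(d+1)$.

**Lemma 3.** *Let $\Lambda\ge2$ and $s\le1$. Let $A_0$ be a large cell with $\sigma(A_0)\le s$, mass $m_0$ and centroid $c_0$. For $x\in A_0$, let $\rho(x)$ be the least of $s,2s,4s,\dots$ that is at least $|x-c_0|$, and put*
$$\nu(B)=\sum_{x\in B}\mu(x)\rho(x).$$
*Let $\mathcal E$ be the set of large cells $A\subseteq A_0$ with $\sigma(A)>s/\Lambda$. Let $\mathcal B$ be a family of disjoint large cells in $A_0$ such that every cell A with $B\subsetneq A\subseteq A_0$, for some $B\in\mathcal B$, belongs to $\mathcal E$. Then*
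$$\sum_{B\in\mathcal B}\nu(B)^p\le CL^6(\Lambda s\,m_0)^p .$$

*Proof.* Put $M=\Lambda sm_0$. For $A\subseteq A_0$ we have
$$\sum_{x\in A}\mu(x)|x-c_0|^2=W(A)+m(A)|c(A)-c_0|^2 .$$
Lemma 1 and the Cauchy–Schwarz inequality then give the following bounds, where the sums run over $A\in\mathcal E$:
$$\sum m(A)\le CL^3m_0,\quad \sum m(A)|c(A)-c_0|^2\le CL^3m_0s^2,\quad \sum\sqrt{m(A)W(A)}\le CL^3m_0s. \tag{6}$$

The level sets of $\rho$ form at most CL *shells*, because $s\ge\sqrt\gamma$. Given $0<\tau\le1$, partition the shell of radius $\rho$ into at most $K(2/\tau)^d$ pieces of diameter at most $\tau\rho$. We claim that the mass of this shell torn at cells of $\mathcal E$ is at most $CL^4\tau M/\rho$.

By (5), the mass of the shell torn at a single $A\in\mathcal E$ is at most $CL\tau\rho\Lambda m(A)/s$. For $\rho=s$ the claim follows from the first sum in (6). For $\rho\ge2s$ the points of the shell satisfy $|x-c_0|>\rho/2$, and we distinguish two kinds of cell.

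- *Cells with $|c(A)-c_0|\ge\rho/4$.* By the second sum in (6), their masses add up to at most $CL^3m_0s^2/\rho^2$. They therefore tear mass at most $CL^4\tau M/\rho$.

- *Cells with $|c(A)-c_0|<\rho/4$.* Divide the shell into at most $K16^d$ blocks of diameter at most $\rho/8$. Let S consist of the points of one block and one child that are torn at A. If S is nonempty then $|c(S)-c(A)|\ge\rho/8$, so (3) gives $m(S)\le64\tau\sqrt{m(A)W(A)}/\rho$. By the third sum in (6), these cells tear mass at most $CL^3\tau M/\rho$.

This proves the claim. Summing over the shells, the torn points have total $\nu$-weight at most $CL^5\tau M$. By the counting principle, applied from $A_0$ downwards, for every $w>0$,
$$\#\{B\in\mathcal B:\nu(B)\ge w\}\le CL\tau^{-d}+CL^5\tau M/w .$$
For $w\le M$ take $\tau=(w/M)^{1/(d+1)}$, which bounds the count by $CL^5(M/w)^p$. The same bound holds for $w>M$, because $\rho(x)\le s+2|x-c_0|$ gives $\nu(A_0)\le3M$.

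Finally, $|x-c_0|\le1$ implies $\gamma\le W(B)\le\nu(B)\le2$ for each $B\in\mathcal B$. Summing over the O(L) dyadic values of w in this range proves the lemma. ∎

We now apply Lemma 3 at successive scales. We may assume that X is large. Let $s_j=\Lambda^{-j}$, let $\mathcal R_j$ be the family of maximal large cells with $\sigma\le s_j$, and put
$$\Phi_j=\sum_{A\in\mathcal R_j}(s_jm(A))^p .$$
Then $\Phi_0=1$, and $\mathcal R_j$ is empty for $j>L/\log_2\Lambda$.

Each $B\in\mathcal R_{j+1}$ lies in exactly one $A_0\in\mathcal R_j$, and its proper ancestors have $\sigma>s_{j+1}$. With $\nu$ defined from $A_0$ and $s=s_j$, we have $s_{j+1}m(B)\le\nu(B)/\Lambda$. Lemma 3 therefore gives
$$\Phi_{j+1}\le CL^6\Phi_j .$$

Now take any family of disjoint large cells. Assign each member B to the last j for which it lies in some $A_0\in\mathcal R_j$. All ancestors of B have $\sigma>s_{j+1}$, so Lemma 3 applies to the members assigned to j and $A_0$. Since $\nu(B)\ge\gamma$, the size of the family is at most
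$$\gamma^{-p}\sum_jCL^6\Lambda^p\Phi_j\le\gamma^{-p}\cdot2L\Lambda\,(CL^6)^{1+L/\log_2\Lambda}.$$
Choosing $\log_2\Lambda=\sqrt{L\log_2L}$ proves (ii). QED.

## III. GREEDY HIERARCHICAL QUANTIZATION

We now apply the theorem to the standard greedy procedure, which is not given K or d.

**The Algorithm for a tree with n leaves:**

1. Begin with the single leaf X.
2. Select a leaf A with the largest W(A). Stop if $W(A)=0$.
3. Encode the points of A by their top principal coordinates. For the 2-means rule, keep all coordinates.
4. Find an optimal 2-means split of the codes. For width one this is done as follows:

   a. Sort the codes.

   b. Compute the gain of every threshold from running sums, and keep the best.

5. Replace A by its two children. Repeat from step 2 until there are n leaves.

**Corollary.** *On a (K,d)-set, for $n\ge3$, the error $E_n$ of this algorithm satisfies*
$$E_n\le C(\log n)^{C}\,n^{-2/(3d)}\qquad\text{under the code rule,}$$
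$$E_n\le\exp\!\big(C\sqrt{\log n\,\log\log n}\big)\,n^{-1/d}\qquad\text{under the 2-means rule.}$$

*Proof.* As long as some leaf is large, step 2 selects a large cell. So if the full tree has fewer than n large cells, no final leaf is large, and $E_n\le n\gamma$. By the theorem, for all sufficiently large n and a suitable constant C′, we may take respectively
$$\gamma=\big(C'(\log n)^7/n\big)^{1+2/(3d)}\quad\text{and}\quad\gamma=n^{-1-1/d}\exp\!\big(C'\sqrt{\log n\,\log\log n}\big).$$
The remaining values of n are covered by $E_n\le1$. ∎

The same bounds hold if step 2 selects the leaf with the largest gain. Indeed, by Lemma 1, any cell selected while a large leaf remains has $W\ge\gamma/(CL^2)$, and the theorem can be applied at that threshold.

## IV. DEMONSTRATION AND RESULTS

The two examples below give lower bounds for every order in which the leaves might be split. In each we exhibit many disjoint cells of the full tree. A tree with n leaves splits fewer than n of them, and each of the others lies inside a leaf. By superadditivity, the error is at least the sum of W over the unsplit ones.

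**Example 1 (both exponents are exact).** *For every $d>0$ and $\varepsilon>0$ there are K and $c>0$ such that, for every n,*

*(a) there is a weighted (K,d)-set on which every n-leaf tree built by the 2-means rule has error at least $c\,n^{-1/d-\varepsilon}$, and*

*(b) there is a weighted (K,d)-set on which every n-leaf tree built by the code rule of width one has error at least $c\,n^{-2/(3d)-\varepsilon}$.*

The data will be a union of Cantor-like sets, weighted so that the tree reads their fine digits before their coarse ones.

*Construction.* Let r be an integer that is sufficiently large in terms of d and $\varepsilon$. Put $Q=2^{r/d}$, and take a, q and b from Table I. In both cases $q/a=1/Q$ and $b\max(1,a^2)\le r^{-3}$.

TABLE I. PARAMETERS OF EXAMPLE 1

| Case | Scale ratio a | Displacement ratio q | Mass ratio b |
|---|---|---|---|
| (a) | $1/20$ | $1/(20Q)$ | $q/r^3$ |
| (b) | $Q^{1/3}$ | $Q^{-2/3}$ | $q/r^3$ |

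Let J be the least integer with $2^{rJ}\ge2n$. Draw $T\in\{0,\dots,J\}$ with $P(T\ge j)=b^j$. Independently, draw uniform signs $\xi_{j,i}$ for $0\le j\le J$ and $1\le i\le r$. Put $\alpha_i=\sqrt{1-(i-1)/(2r)}$. The data distribution is that of the point with coordinates
$$x_*=ra^T,\qquad x_{j,i}=\begin{cases}\xi_{j,i}\,\alpha_i\,a^jq^{T-j},&j\le T,\\0,&j>T.\end{cases}$$
Note that $|x|\le2ra^T$. We rescale to diameter 1 at the end.

*Dimension.* Let $X_T$ be the set of points with a given T. Suppose two of them have equal signs at the levels $j>T-l$ and differ at level $T-l$. Their distance then lies between $a^TQ^{-l}$ and $\sqrt{8r}\,a^TQ^{-l}$.

A subset of $X_T$ of diameter at most R is thus cut into sets of diameter at most t by fixing the signs at no more than $1+\log_Q(\sqrt{8r}R/t)$ levels. Since $2^r=Q^d$, it follows that $X_T$ is a (K′,d)-set with $K'=2^r(8r)^{d/2}$.

Consecutive values of $x_*$ differ by a factor of at least 2. So a set of diameter at most R that meets several of the $X_T$ meets only those with $x_*\le2R$. Those with $x_*\le t/4$ together have diameter at most t. Each of the others needs at most $K'(4x_*/t)^d$ sets, and these numbers form a geometric series. Hence X is a (K,d)-set, with K depending only on r and d.

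*The cells.* For $1\le i\le r+1$, a cell of *type (j,i)* is given by requiring $T\ge j$ and fixing all signs at levels below j, together with $\xi_{j,1},\dots,\xi_{j,i-1}$. The root has type (0,1). We prove that for $j<J$:

1. a cell of type (j,i) with $i\le r$ is split according to $\xi_{j,i}$;
2. a cell of type (j,r+1) is split into its single point with $T=j$ and a cell of type (j+1,1).

Normalize the cell to mass 1 and divide all lengths by $a^j$. Put $U=T-j$, so that $P(U\ge u)=b^u$ for $0\le u\le J-j$.

Each coordinate whose sign is still free has mean zero and is uncorrelated with all other coordinates. The free coordinate $(j,i')$ has variance $\alpha_{i'}^2\,Eq^{2U}$. The free coordinates of higher levels have variance at most $a^2b\le r^{-3}$. The remaining coordinates form the vector
$$y(U)=ra^Ue_*+q^Uv,$$
where $e_*$ is the unit vector of the coordinate $x_*$, and v is a fixed vector orthogonal to it with $|v|^2\le2r$. The total variance of y is at most
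$$E|y(U)-y(0)|^2\le(r^2+2r)\sum_{u\ge1}r^{-3u}\le2/r .$$

*Proof of 1.* The variances just listed show that the top principal coordinate is $x_{j,i}$. Divide lengths by $\alpha_i$ as well, and write $\xi=\xi_{j,i}$. The centered code is $(z,x')$, where $z=\xi q^U$ and $x'$ collects the other code coordinates. In case (b), $x'=0$.

In both cases $x'$ is independent of $\xi$ and uncorrelated with z. Also $|x'|\le6r$, and the covariance of $x'$ has eigenvalues at most $1-1/(2r)$. The split by $\xi$ has gain $\beta^2$, where $\beta=E|z|\in[1-b,1]$.

Let $f\in\{\pm1\}$ be the indicator of an optimal split, and let F be f standardized to mean 0 and variance 1. The gain of f is $(EFz)^2+|EFx'|^2$. Put $Z=z/\sqrt{Ez^2}$ and $\kappa=EFZ$, and choose the sign of f so that $\kappa\ge0$. Decomposing F along Z, we find
$$1-2b\le\beta^2\le\kappa^2+\Big(1-\frac1{2r}\Big)(1-\kappa^2).$$
Hence $1-\kappa^2\le4rb$, and so $E(F-Z)^2\le8rb$. Also $E(\xi-Z)^2\le2b$. Since F has the same sign as f, the event $\Omega=\{f\ne\xi\}$ has probability
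$$\omega\le E(F-\xi)^2\le20rb .$$

Put $h=E[\,|z|\,1_\Omega]$. Then $Efz=\beta-2h$, $|Efx'|\le12r\omega$ and $|Ef|\le2\omega$. The optimality of f gives
$$(\beta-2h)^2+144r^2\omega^2\ge\beta^2(1-4\omega^2).$$
Thus $h(\beta-h)\le37r^2\omega^2$. As $h\le\omega$ is small, we conclude that $h\le74r^2\omega^2$.

Suppose that $\omega>0$, and choose the integer $u\ge0$ with $2b^{u+1}<\omega\le2b^u$. At least half the mass of $\Omega$ has $U\le u$, so $h\ge q^u\omega/2$. Therefore
$$q^u\le148r^2\omega .$$
If $u=0$, this gives $1\le2960r^3b=2960q$. If $u\ge1$, it gives $r^3\le(q/b)^u\le296r^2$. Both are false for large r. Hence $f=\xi$.

*Proof of 2, case (a).* The point with $U=0$ has mass $1-b\ge1/2$ and norm at least r. All other points have norm at most r/10. Suppose a split puts a nonempty set S of other points on the side of the heavy point. By (1), moving S to the other side saves at least $m(S)(0.9r)^2/2$ and costs at most $m(S)(r/5)^2$. So the only optimal split isolates the heavy point.

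*Proof of 2, case (b).* The variance of $x_*$ is at least $b(1-b)r^2(a-1)^2\ge r^2a^2b/2$. This exceeds the variance of every free coordinate, so the top principal direction lies in the plane of $e_*$ and v.

The vector $q^Uv$ has variance at most $2rb$, which is negligible beside that of $x_*$. So the top direction has a component of size at least 1/2 along $e_*$. Up to scaling, the code is therefore
$$z=a^U+\lambda q^U\quad\text{with }|\lambda|\le1 .$$
This is nonnegative and increasing in U.

An optimal split on a line is a threshold, so it separates $\{U\ge u\}$ for some $u\ge1$. For $u=1$ the gain is at least $b(1-b)(a-3)^2\ge a^2b/2$. For $u\ge2$ it is at most
$$b^u\,E[z\mid U\ge u]^2\le b^u(3a^u)^2\le9(a^2b)^2 .$$
Since $a^2b=r^{-3}$, the split has $u=1$.

*The error.* The full tree therefore contains all $2^{rJ}$ cells of type (J,1). Each has mass $b^J2^{-rJ}$ and $\sigma^2\ge a^{2J}$. At least half of them are unsplit in a tree with n leaves, so the error is at least $(a^2b)^J/2$.

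The diameter is at most $4r\max(1,a^J)$. After rescaling, the error is at least
$$\big(b\min(1,a^2)\big)^J/(32r^2).$$
The base of this power is $(20r)^{-3}2^{-r/d}$ in case (a) and $r^{-3}2^{-2r/(3d)}$ in case (b). Since $J\le1+\log_2(2n)/r$, both claims follow once $3\log_2(20r)/r\le\varepsilon$. QED.

**Example 2 (the mean and median rules fail).** *For every integer $d\ge4$ and every n, there is a weighted set of doubling dimension at most d on which every n-leaf tree built by the mean rule or the median rule has error at least $2^{-15}\,n^{-48/2^d}$.*

*Construction.* Put $N=2^{d-3}$, $a=1-1/N$ and $J=\lceil\log_2n\rceil+1$. Note that $1/4\le a^N\le1/e$. Let $\eta>0$ be sufficiently small in terms of N and J.

Draw $\xi_1,\dots,\xi_{J+N}$ independently and uniformly from $\{\pm1,\dots,\pm N\}$. Let T be the first index with $|\xi_T|=N$, and let $T=\infty$ if there is none. The data point has coordinates
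$$x_j=\eta^j\xi_j\ \ (j<T),\qquad x_T=\operatorname{sign}(\xi_T)\,a^T,\qquad x_j=0\ \ (j>T).$$

*Dimension.* The data form clusters of radius at most $2N\eta$ around the points 0 and $\pm a^je_j$. Let Y be a subset with at least two points.

Suppose Y lies in one cluster. Partition it by the first coordinate j that is not constant on it. There are at most 2N parts, each of diameter at most $4N\eta^{j+1}$, whereas Y has diameter at least $\eta^j$.

Suppose instead that Y meets several clusters, and let $a^j$ be the largest norm of their centers. Then Y has diameter at least $0.9a^j$. The clusters whose centers have norm at most $a^j/8$ together have diameter below $0.45a^j$. Since $a^{3N}<1/8$, at most 6N other clusters meet Y.

In both cases $8N=2^d$ parts suffice.

*The cells.* Call a cell *clean of order j* if it is given by restricting each of $\xi_1,\dots,\xi_j$ to a set of values of one sign, none of them $\pm N$. The root is clean of order 0.

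Take a clean cell of order $j-1$, where $j\le J$. Restrict $\xi_j$ to a set I that is either its full range, or $\{l,\dots,N\}$ with $1\le l<N$, or the negative of such a set. Let $\theta\in[1/N,1/2]$ be the conditional probability that $T=j$.

The covariance of the resulting set is diagonal. Indeed, each coordinate before j is independent of all the others, and each coordinate after j has mean zero given the preceding ones. As $\eta\to0$:

- the variances of the coordinates before j tend to 0;
- the variance of coordinate j tends to at least $\theta(1-\theta)a^{2j}$;
- the variances of the later coordinates tend to at most $(1-\theta)a^{2j+2}/N$, which is strictly smaller.

There are finitely many such sets, so for small $\eta$ the top principal direction of each is exactly $e_j$.

When I is the full range, both rules split by the sign of $\xi_j$. Otherwise the mean rule separates $|\xi_j|=N$ from the rest, and the median rule halves I, whose size is a power of two. In either case, the clean cell is eventually divided into clean cells of order j and cells on which $T=j$.

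*The error.* The clean cells of order J have total mass $a^J$, and each has mass at most $a^J2^{-J}$. On each of them the last N coordinates give
$$\sigma^2\ge\sum_{l=1}^N\frac{a^{l-1}}N\,a^{2(J+l)}\ge a^{2J+3N}\ge a^{2J}/64 .$$
Fewer than $n\le2^{J-1}$ of these cells are split. Since $a\ge2^{-2/N}\ge1/2$, the error is at least
$$a^{3J}/128\ge2^{-13}n^{-6/N}.$$
The diameter is at most 2, and rescaling proves the claim. QED.

Each mean split used in Example 2 is also a fixed point of Lloyd's iteration. The two centroids differ only in coordinate j, and their midpoint separates the children. So refining the mean split by Lloyd's algorithm does not repair it.

The results are collected in Table II.

TABLE II. WORST-CASE ERROR WITH n CELLS

| Method | Data | Error |
|---|---|---|
| Partition into sets of small diameter | (K,d)-sets | at most $(K/n)^{2/d}$ |
| 2-means rule | (K,d)-sets | exponent exactly $1/d$ |
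| Code rule of width one | (K,d)-sets | exponent exactly $2/(3d)$ |
| Mean rule or median rule | doubling dimension d | exponent at most $48/2^d$ |

## V. SIGNIFICANCE OF THE RESULTS & CONCLUSIONS

We have shown that trees which cluster optimally at each node adapt to intrinsic dimension. They need no randomness, no outlier removal and no hypothesis on the spectra of the cells. Their error exponent is smaller than that of an unrestricted quantizer by a factor of exactly two for the 2-means rule and exactly three for the code rule of width one.

The placement of the threshold is decisive. The mean rule, the median rule and the code rule of width one all cut along the top principal direction. The first two can need a number of leaves doubly exponential in the doubling dimension to reach a fixed error. The third attains an exponent of order 1/d at the price of one sort and one scan per node. It runs in polynomial time, whereas exact 2-means is NP-hard [20].

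Some points remain open. We have determined the exponents but not the subpolynomial factors. The constant K in Example 1 grows as $\varepsilon$ decreases, so a better exponent is not excluded for a fixed K. For the mean and median rules we have proved only the negative result. The positive results use an optimal split of the codes, and Example 2 shows that a fixed point of Lloyd's iteration cannot take its place.
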